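# How Loose Can the Sparsity Bound Be? Hard Thresholding Pursuit with a Support Proportional to the Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple choice hard thresholding pursuit (MCHTP) replaces the unknown sparsity $K$ by an upper bound $\bar K$. Its simulations take $\bar K$ to be half the number $M$ of measurements, where its restricted isometry hypothesis cannot hold. We ask what so loose a bound costs, for a fixed signal and an $M\times N$ Gaussian matrix with $N/M\to\infty$. We prove that hard thresholding pursuit (HTP) at level $M/2$ converges geometrically once $M\ge17K\ln(N/M)$. Under a mild condition on the dynamic range, recovery is exact, and MCHTP also finds the sparsity order. For unit-step HTP at level $\gamma M$, with $\gamma$ small and fixed, we show that order $\gamma^{-1/3}K\ln(N/M)$ measurements are necessary and sufficient for geometric convergence. The cost is therefore not monotone in the bound: HTP can succeed at levels $K$ and $M/2$ and stall in between.

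## I. Introduction

Sparse recovery asks for a vector $x\in\mathbb R^N$ with $K$ nonzero entries, given $M<N$ measurements $y=\Phi x$. Greedy methods such as HTP [1] approach it through the problem

$$\min_{\|z\|_0\le\bar K}\|y-\Phi z\|^2,\tag{1}$$

and need the level $\bar K$ as an input. Since $K$ is rarely known, Mukhopadhyay and Mishra [2] proposed MCHTP, which searches for $K$ below a loose bound $\bar K$. Their analysis requires a small restricted isometry constant of order $2\bar K+K$. Their experiments use $\bar K=M/2$, for which this constant is at least $1$ for every matrix. This raises a question: can HTP recover a signal while carrying a constant fraction of $M$ false indices, and from how many measurements?

The guarantees known to us stop short of this regime. Foucart's condition $\delta_{3\bar K}<1/\sqrt3$ [1] needs $M\gtrsim\bar K\ln(N/\bar K)$, and the recent adaptive HTP of [3] assumes the same inequality for its upper bound. The analyses in [4], [5] allow any restricted condition number $\kappa$, with a level of order at least $\kappa^2K$ and a step inversely proportional to the largest restricted eigenvalue. At level $\gamma M$, both that eigenvalue and $\kappa$ are at least of order $\ln(N/M)$. These results then require a vanishing step and at least order $K\ln^2(N/M)$ measurements. Graded HTP [6] needs no bound, because it grows its level slowly and stays in the restricted isometry range. Basis pursuit also needs none, and its threshold $2K\ln(N/M)$ [7] is a natural benchmark.

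Our contributions are as follows.

1. We derive a recursion for HTP at levels proportional to $M$. It uses a single matrix and holds for $(N/M)^{o(1)}$ iterations along convergent runs.
2. We show that HTP and MCHTP with $\bar K=M/2$ need only $17K\ln(N/M)$ measurements, for every step size in $(0,2]$.
3. We determine the cost of the level $\gamma M$ up to absolute constants. It grows like $\gamma^{-1/3}$ as the bound is tightened.

Conditioning a Gaussian matrix on the past of an algorithm is an idea from the analyses of stagewise orthogonal matching pursuit [8] and of message passing [9], [10]. The additional difficulty here is that HTP discards columns after using them in a least squares fit, and may select them again.

## II. Notation

The norm $\|\cdot\|$ is Euclidean, $\odot$ is the entrywise product, and $\phi_j$ is the $j$th column of $\Phi$. A subscript set restricts a vector, or selects columns of a matrix. The set $L_k(z)$ indexes the $k$ largest entries of $z$ in magnitude, with ties broken by index. The support of $x\ne0$ is $\Lambda$, and $x_{\min}=\min_{j\in\Lambda}|x_j|$. We put

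$$\ell=\ln(N/M),\qquad \tau=\sqrt{2\ell/M},\qquad D=\ln(3\|x\|/x_{\min}).$$

Limits are taken as $M\to\infty$. For vectors, $O(\cdot)$ and $o(\cdot)$ refer to the norm. They may depend on fixed parameters, but are uniform in the iteration number and in the coordinate.

## III. Algorithms and Measurement Model

HTP with step $\mu>0$ and levels $K_1,K_2,\dots$ starts from $x^0=0$, $r_0=y$ and computes

$$S_t=L_{K_t}\big(x^{t-1}+\mu\Phi^\top r_{t-1}\big),\qquad x^t=\arg\min_{\operatorname{supp}z\subseteq S_t}\|y-\Phi z\|,\qquad r_t=y-\Phi x^t.\tag{2}$$

We call the argument of $L_{K_t}$ the *proxy*.

MCHTP [2] starts from $K_0=0$. At iteration $t$ it draws a challenger uniformly from $\{1,\dots,\bar K\}\setminus\{K_{t-1}\}$ and performs (2) at both levels. It keeps the larger level if the two squared residuals differ by more than $\epsilon$, and the smaller level otherwise.

Throughout, $\Phi$ has independent $\mathcal N(0,1/M)$ entries, $x$ is deterministic, and

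$$\ell\to\infty,\qquad \ell\le M^{1/4},\qquad K\tau^2\le\eta^2,\tag{3}$$

where $\eta$ and $\mu$ are fixed. The last condition says that $M\ge2\eta^{-2}K\ell$. For HTP the levels are deterministic, with $K_t=\gamma_tM$ and $\underline\gamma\le\gamma_t\le1-\underline\gamma$ for a fixed $\underline\gamma>0$. We write $\beta_t=1-\gamma_t$ and $\beta_0=1$, and ignore rounding.

**Definition III.1.** HTP *succeeds* if there are constants $C$ and $q<1$ such that, whenever $\ln T=o(\ell)$, with probability $1-o(1)$,

$$\|x^t-x\|\le Cq^t\|x\|\qquad(2\le t\le T).$$

An error below $x_{\min}$ forces $\Lambda\subseteq S_t$, and then $x^t=x$. So if $\ln D=o(\ell)$, success implies exact recovery in $O(D)$ iterations.

## IV. Convergence Analysis

We first outline the mechanism. Almost all false columns are replaced at every iteration. The new ones are selected for their correlation with $r_{t-1}$, so together they act like a free copy of $r_{t-1}$ plus a random subspace of dimension $\gamma M$. The copy lets least squares explain the signal without the true columns, which shrinks the true coefficients. The random subspace moves a fraction $\gamma$ of the residual energy out of the span of the true columns, which limits the shrinkage at the next iteration. A larger $\gamma$ therefore helps.

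Put

$$A_t=\Lambda\setminus S_t,\qquad a_t=\|x_{A_t}\|,\qquad R_t=\|r_t\|,\qquad p^t=\Phi_\Lambda^\top r_t,\qquad u^t=x^t_\Lambda+p^t/\beta_t,$$

with $S_0=\emptyset$. The vector $p^t$ is supported on $A_t$, and $R_t^2=\langle x,p^t\rangle$. The next proxy equals $u^t$ on $\Lambda\cap S_t$ and $\mu\beta_tu^t$ on $A_t$. Since $K=o(M)$, we have $u^0=x+o(R_0)$ with probability $1-o(1)$.

**Proposition IV.1.** *Let $\ln T=o(\ell)$, and fix $C_0$ and $\rho_0<1$. With probability $1-o(1)$, the following holds at every $t\le T$ such that $a_s>0$ for all $s<t$ and*

$$a_i\le C_0\rho_0^{\,i-s}a_s\qquad(2\le s\le i<t).\tag{4}$$

*(i) The set $S_t$ is obtained by thresholding the proxy at $(1+o(1))\mu\tau R_{t-1}$.*

*If also $a_t>0$, then $R_t\le(\sqrt{\beta_t}+o(1))a_t$, and:*

*(ii) For $t=1$, we have $R_1=o(R_0)$ and $u^1=\theta_1x+o(R_1)$, where $\beta_1\theta_1=(R_1/a_1)^2+o(R_1/a_1)$. Put $\lambda^1=(R_1/a_1)^2\mathbf 1_{A_1}$.*

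*(iii) For $t\ge2$, we have $\|x^t-x\|=O(R_t)$. There is $\nu^t\in\mathbb R^\Lambda$ such that, with $\lambda^t=\beta_t\nu^t\odot\mathbf 1_{A_t}$,*

$$u^t=\nu^t\odot x+o(R_t),\qquad R_t^2=(1+o(1))\sum_j\lambda_j^tx_j^2,\tag{5}$$

$$\nu_j^t=1-c_t\lambda_j^{t-1}+o(1),\qquad c_t=\frac{\iota_t}{\iota_t+\omega_t},\tag{6}$$

*where*

$$\iota_t=\sum_{j\in A_t}\lambda^{t-1}_jx_j^2,\qquad \omega_t=\sum_{j\in\Lambda\setminus A_t}\lambda_j^{t-1}(1-\lambda_j^{t-1})x_j^2.$$

*In both cases $0\le\lambda^t_j\le\beta_t+o(1)$. The constants in $O(\cdot)$ do not depend on $C_0$ or $\rho_0$.*

*Proof.* The main task is to show that few false columns are selected again at any one iteration. See Appendix A. ∎

**Lemma IV.1.** *Let $t\ge2$, and suppose the conclusions of Proposition IV.1 hold up to time $t$, and (i) holds at time $t+1$. Then $\nu_j^t\ge\gamma_{t-1}-o(1)$, $c_t=O(R_t^2/R_{t-1}^2)$, and*

$$a_{t+1}\le\left(\frac{\eta\max\{\mu,1/\beta_t\}\sqrt{\beta_t}}{\gamma_{t-1}}+o(1)\right)a_t.\tag{7}$$

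*Proof.* The first claim follows from (6) and $c_t\le1$. The second follows from $\iota_t\le a_t^2=O(R_t^2)$ and $\iota_t+\omega_t\ge(\gamma_{t-1}-o(1))R_{t-1}^2$. By (i), every $j\in A_{t+1}$ satisfies

$$|u_j^t|\le(1+o(1))\max\{\mu,1/\beta_t\}\tau R_t.$$

Sum the squares over at most $\eta^2\tau^{-2}$ indices, and use (5) and the bound on $R_t$. ∎

**Theorem IV.1.** *Suppose there are fixed $t_0\ge2$ and $q<1$ with*

$$\eta\max\{\mu,1/\beta_t\}\sqrt{\beta_t}\le q\,\gamma_{t-1}\qquad(t\ge t_0).$$

*Then HTP succeeds. In particular, for every fixed $\gamma\in(0,1)$ and $\mu>0$, it succeeds at level $\gamma M$ when $M\ge C(\gamma,\mu)K\ell$. At level $M/2$ with $\mu\le2$, any constant above $16$ suffices.*

*Proof.* By (7), the ratio $a_{t+1}/a_t$ is bounded for $t\ge2$ and is at most $(1+q)/2$ for $t\ge t_0$. Hence (4) propagates by induction, with $\rho_0=(1+q)/2$ and a fixed $C_0$. Finally, $\|x^t-x\|=O(a_t)$ and $a_2\le\|x\|$. If some $a_t$ vanishes, the iterates equal $x$ from then on. At level $M/2$ with $\mu\le2$, the hypothesis reduces to $\eta^2<1/8$. ∎

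We now return to MCHTP.

**Theorem IV.2.** *Let $\bar K=\lfloor M/2\rfloor$, $0<\mu\le2$, $M\ge17K\ell$ and $\ln D=o(\ell)$. There is $\epsilon_0=\epsilon_0(M,N,x)>0$ such that, for $0<\epsilon\le\epsilon_0$, with probability $1-o(1)$, MCHTP satisfies $(x^t,K_t)=(x,K)$ for all large $t$. It reaches $x$ within $O(D)$ iterations in probability. The further wait for $K_t=K$ is at most geometric with mean $\bar K-1$.*

*Proof.* Let $|S|<\bar K$, $\Lambda\not\subseteq S$ and $j\notin S$. Given $\Phi_S$, the inner product of $\phi_j$ with the least squares residual on $S$ is a nonzero polynomial in the other columns. So, almost surely, enlarging any such $S$ strictly reduces the residual. Choose $\epsilon_0$ so that all these reductions in squared residual exceed $\epsilon_0$ with probability at least $1-1/M$.

The two supports compared by MCHTP are nested. It therefore keeps the larger one unless the smaller contains $\Lambda$, in which case $x^t=x$. Until recovery, MCHTP is thus HTP run at the running maximum of the challengers, a schedule independent of $\Phi$.

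For each $\xi>0$ there are $\underline\gamma$ and $t_0$ such that, with probability at least $1-\xi$, this schedule has $\gamma_1\ge\underline\gamma$ and $\gamma_{t_0-1}\ge0.495$. Since $2\sqrt{2/17}\sqrt{0.505}<0.99\cdot0.495$, Theorem IV.1 applies conditionally on the schedule. As $\xi$ is arbitrary, the claims about $x^t$ follow.

Once $x^t=x$, the proxy is $x$. Every level at least $K$ gives zero residual, and every smaller level gives a squared residual above $\epsilon$. So the iterate stays at $x$, the level never increases, and it settles at $K$ when $K$ is first drawn. ∎

The constant in Theorem IV.1 deteriorates as $\gamma$ decreases. The next theorem shows that this effect is real and gives its exact order.

**Theorem IV.3.** *There are absolute constants $C_*,\gamma_*>0$ with the following property. Let $\mu=1$ and $K_t=\gamma M$, with $\gamma\le1/2$ fixed.*

*(a) If $M\ge C_*\gamma^{-1/3}K\ell$, then HTP succeeds.*

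*(b) If $\gamma\le\gamma_*$, there are signals with $M\ge\frac15\gamma^{-1/3}K\ell$ such that, for every fixed $t$,*

$$\mathbb P\big(\|x^t-x\|\ge\tfrac12\gamma^{1/6}\|x\|\big)\to1.$$

*In particular, HTP does not succeed on these signals.*

*Proof.* For (a), we show that an iteration with strong shrinkage is followed by one with little, and that the pair multiplies the residual by at most an absolute constant times $\eta^3/\sqrt\gamma$. For (b), we construct a signal on which two groups of true indices repeatedly displace each other. See Appendices B and C. ∎

**Discussion.**

1. *Non-monotonicity.* Consider signals with at most $K=M/(A\ell)$ nonzero entries, where $A$ is a large constant. Unit-step HTP converges geometrically at level $K$ by [1], and at level $M/2$ by Theorem IV.1. At level $\gamma M$ with $\gamma<\min\{\gamma_*,(5A)^{-3}\}$, it stalls on some of these signals.
2. *Signal structure.* The measurement bounds do not depend on the shape of $x$. For the flat and linear profiles considered in [2], $D=O(\ln(2K))$, so recovery is exact whenever, for example, $N\ge M^{1.01}$. For a geometric profile with fixed ratio, $D=O(K)$, and exact recovery follows when $\ln K=o(\ell)$.
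3. *Scope.* The results concern a fixed signal and noiseless measurements. They require $N/M\to\infty$, so they do not cover the ratio $N/M=2$ simulated in [2]. The threshold $\epsilon_0$ is not explicit. The stall is proved for every fixed number of iterations, and not for all time.

## V. Conclusion

HTP does not need a restricted isometry at the level at which it runs. With the uninformative bound $\bar K=M/2$, both HTP and MCHTP work with a number of Gaussian measurements within a constant factor of the basis pursuit threshold. Among small levels $\gamma M$, the looser bounds are the cheaper ones, and the cost has exact order $\gamma^{-1/3}K\ln(N/M)$. Noisy measurements and bounded $N/M$ remain open.

## Appendix A. Proof of Proposition IV.1

Put $k=\lfloor M\ell^{-5/4}\rfloor$ and $\delta=\tau\sqrt k\asymp\ell^{-1/8}$. Let $\|z\|_{(k)}=\max_{|J|\le k}\|z_J\|$. If $\|z\|_{(k)}=o(\delta)$, then all but $o(k)$ entries of $z$ are $o(\tau)$. Choose $\varepsilon_M\to0$ with $\varepsilon_M\ell\gg\ln(T\ell)$, and set $\rho=(1-\underline\gamma/2)^{1/2}$.

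Write $\hat r_t=r_t/R_t$, $g^t=\Phi^\top r_t$ and $h^t=(x-x^t)_\Lambda$. Let $U$ be the range of $\Phi_\Lambda$, and put $G_t=\operatorname{dist}(r_t,U)$. The false indices seen so far, the fresh ones and the returning ones are

$$O_t=\bigcup_{s\le t}S_s\setminus\Lambda,\qquad F_t=O_t\setminus O_{t-1},\qquad V_t=S_t\cap O_{t-1}.$$

For $j\in F_s$, decompose $\phi_j=v_j\hat r_{s-1}+w_j$ with $w_j\perp\hat r_{s-1}$.

We use standard concentration bounds [11]. The singular values of an $n\times d$ standard Gaussian matrix, $n\ge d$, lie within $\sqrt d+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$. A union bound gives, with probability $1-o(1)$,

$$\|\Phi_{\Lambda\cup J}^\top\Phi_{\Lambda\cup J}-I\|=O(\delta)\qquad\text{for all }|J|\le2k.\tag{8}$$

Concentration on the sphere gives the following fact.

**(S)** If $e$ is uniform on the unit sphere of a subspace of dimension $\Omega(M)$, then $\|Be\|=o(\delta)$ simultaneously for any $e^{o(k\ell)}$ given maps $B$ of rank at most $k$ and norm at most $2$, except with probability $O(e^{-k})$.

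We argue by induction on $t$, stopping at the first failed estimate. Along with the estimates below, we maintain

$$|\langle\hat r_s,\hat r_t\rangle|\le\rho\qquad(s<t),\tag{9}$$

$$\#\{j\in O_t:|x_j^t+\mu g_j^t|>(1-\varepsilon_M)\mu\tau R_t\}\le k.\tag{10}$$

Both are trivial at $t=0$. Conditional failure probabilities of order $e^{-k/2}$ can be summed over all iterations, by (3).

### Step 1. The law of the fresh columns

Let $b_s$ be the smallest accepted proxy magnitude at iteration $s$, divided by $\mu R_{s-1}$. Assume $|b_s/\tau-1|\le\varepsilon_M$ for $s<t$. Condition on $S_1,\dots,S_{t-1}$ and on the columns in $\Lambda\cup O_{t-1}$. The unseen columns are then independent Gaussians conditioned on

$$\mathcal C=\{\phi:|\langle\phi,\hat r_{s-1}\rangle|<b_s\text{ for }1\le s<t\}.$$

For an unconditioned Gaussian column $\phi$, put $v=\langle\phi,\hat r_{t-1}\rangle$. For some fixed $c>0$,

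$$\mathbb P(\phi\notin\mathcal C\mid|v|>b)=O(Te^{-c\ell})\qquad(0\le b\le(1+\varepsilon_M)\tau).\tag{11}$$

Indeed, $|v|>\tau/\sqrt\rho$ has conditional probability at most $e^{-c\ell}$. Otherwise, by (9), violating a constraint requires an independent Gaussian of variance at most $1/M$ to exceed $(1-\varepsilon_M-\sqrt\rho)\tau$ in magnitude.

At least $N/2$ columns are unseen. By (11), the number of them with $|v|>(1-\varepsilon_M)\tau$ is binomial with mean $\gg M$. Thus $b_t>(1-\varepsilon_M)\tau$ except with probability $e^{-M}$, and (10) gives $|V_t|\le k$.

Now sum $v^2\mathbf 1\{|v|>(1+\varepsilon_M)\tau\}$ over all unseen columns and all iterations of the stopped process. The mean is $O(T\ell e^{-2\varepsilon_M\ell})=o(\delta^2)$. By Markov's inequality, the sum is $o(\delta^2)$ with probability $1-o(1)$. On this single event,

$$\|(v_j)_{j\in O_t}\|_{(k)}=O(\delta),\qquad |v_j|\le(1+\varepsilon_M)\tau\ \text{ for all but }o(k)\text{ indices}.\tag{12}$$

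Moreover, at most $K+k+o(k)<K_t$ normalized proxies exceed $(1+\varepsilon_M)\tau$. Hence $b_t\le(1+\varepsilon_M)\tau$, which proves (i).

Condition further on $S_t$ and on all columns outside $F_t$. Let $b\le b_t$ be the largest rejected normalized proxy magnitude. The fresh columns are independent Gaussians conditioned on $\mathcal C\cap\{|v|>b\}$. Call the law conditioned only on $|v|>b$ the *reference law*. Under it, the $w_j$ are Gaussian on $\hat r_{t-1}^\perp$ and independent of the $v_j$. By (11), the true density relative to the reference law is at most $2$ for each column and at most $e^{o(k)}$ jointly.

Fix a unit vector $e\in U$ and $k$ positions, each specified by an iteration $s$ and a rank within $F_s$. Successive conditioning gives

$$\mathbb E\exp\Big(\tfrac M4\sum\langle w_j,e\rangle^2\Big)\le(2\sqrt2)^k,$$

where the sum is over these positions, omitting those not reached. There are $e^{o(k\ell)}$ choices of positions, and the unit sphere of $U$ has a $\frac12$-net of size $5^K=e^{o(k\ell)}$. So, with probability $1-o(1)$,

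$$\|(\langle w_j,e\rangle)_{j\in O_t}\|_{(k)}=o(\delta)\|e\|\qquad\text{for all }e\in U\text{ and all }t.\tag{13}$$

### Step 2. One least squares fit

Assume $a_t>0$, so that $R_t>0$ almost surely. We show that there are a scalar $\bar c_t$ and a vector $\zeta_t$ with

$$r_t=\beta_t\big(\Phi_\Lambda h^t-\Phi_{V_t}x^t_{V_t}-\bar c_tr_{t-1}\big)+R_t\zeta_t+o(\delta R_t),\tag{14}$$

$$\gamma_t-o(1)\le\|\zeta_t\|^2\le1,\qquad \langle\hat r_{t-1},\hat r_t\rangle=o(1),\tag{15}$$

$$\|\Phi_{O_t}^\top\zeta_t\|_{(k)}+\|x^t_{F_t}\|_{(k)}/R_t+\max_{s<t}|\langle\hat r_s,\zeta_t\rangle|=o(\delta).\tag{16}$$

Here $R_t\zeta_t$ is the component of $r_t$ orthogonal to $\mathcal L=U+\operatorname{range}\Phi_{V_t}+\mathbb Rr_{t-1}$, a space of dimension $O(M/\ell)$. By Step 1, it suffices to prove these estimates under the reference law with failure probability $O(e^{-k})$.

Write $\Phi_{F_t}=\hat r_{t-1}v^\top+\Psi_1+\Psi_2$, where now $v=(v_j)_{j\in F_t}$, and $\Psi_1,\Psi_2$ map into $\mathcal L\cap r_{t-1}^\perp$ and $\mathcal L^\perp$. These are independent Gaussian matrices, independent of $v$. We have $|F_t|=\gamma_tM-O(M/\ell)$ and $\|v\|^2=\Omega(\ell)$.

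Put $Q=(\Psi_2^\top\Psi_2)^{-1}$. The norms of $Q$, $Q^{-1}$ and $\Psi_1$ are $O(1)$. Each diagonal entry of $Q$ has law $M/\chi^2_n$ with $n=\beta_tM+O(M/\ell)$. Hence $\operatorname{tr}Q/M=\gamma_t/\beta_t+O(\ell^{-1/2})$. Bernstein's inequality and a net of $\mathcal L$ then give

$$\|\Psi_1Q\Psi_1^\top-(\gamma_t/\beta_t)I\|+\|\Psi_1Qv\|/\|v\|=O(\ell^{-1/2}).\tag{17}$$

Let $z=x^t_{F_t}$ and $\xi=\langle\hat r_{t-1},r_t\rangle$, and let $r'$ be the component of $r_t$ in $\mathcal L\cap r_{t-1}^\perp$. Since $R_t\zeta_t=-\Psi_2z$, we have $\|z\|=O(R_t)$. The normal equations on $F_t$ read

$$z=Q(\xi v+\Psi_1^\top r').$$

Thus $|\xi|\,\|v\|=O(R_t)$, so $\xi=O(\ell^{-1/2}R_t)$. By (17),

$$\Psi_1z=\frac{\gamma_t}{\beta_t}r'+O(\ell^{-1/2}R_t),\qquad R_t^2\|\zeta_t\|^2=z^\top Q^{-1}z\ge\frac{\gamma_t}{\beta_t}\|r'\|^2-o(R_t^2).$$

The second relation gives (15). Define $\bar c_t=\langle v,z\rangle/R_{t-1}$. The bracket in (14) equals $r'+\xi\hat r_{t-1}+\Psi_1z$, so the first relation gives (14).

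Rotations fixing $\mathcal L$ show that $\zeta_t$ has uniform direction in $\mathcal L^\perp$. So (S) bounds $\Phi_{O_{t-1}}^\top\zeta_t$ and $\langle\hat r_s,\zeta_t\rangle$ as required. Next, multiplying $\Phi_{F_t}$ on the right by a rotation fixing $v$ preserves its law and preserves $r_t$. It rotates $z/R_t$ and $\Phi_{F_t}^\top\zeta_t$, both of norm $O(1)$. Their components in $v^\perp$ are therefore covered by (S). Their components along $v$ are covered by $\|v\|_{(k)}/\|v\|=o(\delta)$. This proves (16).

It follows that

$$|\langle\hat r_s,\hat r_t\rangle|\le\sqrt{\beta_t}+o(1),\qquad G_t\ge(\sqrt{\gamma_t}-o(1))R_t,\qquad \|p^t\|\le(\sqrt{\beta_t}+o(1))R_t.$$

The first bound gives (9). The last, together with $R_t^2\le a_t\|p^t\|$, gives the stated bound on $R_t$.

### Step 3. Stability

For $t\ge2$ we claim

$$|\bar c_t|R_{t-1}+\|x^t-x\|=O(R_t),\qquad \|x^t_{V_t}\|+\|g^t_{O_t}\|_{(k)}=O(\delta R_t),\tag{18}$$

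$$\beta_t|\bar c_t|G_{t-1}\le\rho\,G_t.\tag{19}$$

The bracket in (14) has norm $O(R_t)$. So (8) gives $\|h^t\|+\|x^t_{V_t}\|=O(R_t+|\bar c_t|R_{t-1})$. Take the inner product of the bracket with $\zeta_{t-1}\perp U$, and use (15) and (16) at time $t-1$. This gives $|\bar c_t|R_{t-1}=O(R_t)+o(\|x^t_{V_t}\|)$, and the first part of (18) follows.

Apply $\Phi^\top$ to (14) and use (8) and (16). On $O_{t-1}$, with errors measured in $\|\cdot\|_{(k)}$,

$$g^t+\beta_tx^t=\beta_t\big(\Phi^\top\Phi_\Lambda h^t-\bar c_tg^{t-1}\big)+O(\delta\|x^t_{V_t}\|)+o(\delta R_t).\tag{20}$$

The vectors $g^t$ and $x^t$ have disjoint supports. Put $P_t=\|g^t_{O_t}\|_{(k)}$, so that $P_1=0$. By (8) and (20), both $P_t$ and $\beta_t\|x^t_{V_t}\|$ are at most

$$\beta_t|\bar c_t|P_{t-1}+C_1\delta G_t,$$

with $C_1$ fixed. Suppose $P_{t-1}\le C_1\delta G_{t-1}/(1-\rho)$. Then $\|x^t_{V_t}\|=O(\delta R_t)$. Projecting (14) onto $U^\perp$ gives

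$$G_t^2=\beta_t^2\bar c_t^2G_{t-1}^2+R_t^2\|\zeta_t\|^2+o(R_t^2).$$

With (15), this proves (19). In turn, (19) gives $P_t\le C_1\delta G_t/(1-\rho)$, which completes the proof of (18). The total error in (20) is therefore $o(\delta R_t)$.

### Step 4. The recursion on $\Lambda$

For $t=1$, the bracket in (14) is $\Phi_\Lambda((1-\bar c_1)x-x^1_\Lambda)$. Applying $\Phi_\Lambda^\top$ gives $u^1=\theta_1x+o(R_1)$, with $\theta_1=1-\bar c_1$. The identity $R_1^2=\langle x_{A_1},p^1\rangle$ gives the formula for $\theta_1$, and hence $p^1=\lambda^1\odot x+o(R_1)$. Also $R_1^2=\langle r_0,r_1\rangle=o(R_0R_1)$. This proves (ii).

For $t\ge2$, applying $\Phi_\Lambda^\top$ to (14) gives

$$u^t=x-\bar c_tp^{t-1}+o(R_t),\qquad h^t=x_{A_t}+\bar c_t\,p^{t-1}_{\Lambda\setminus A_t}+o(R_t).\tag{21}$$

The inner product of (14) with $r_{t-1}$ then gives

$$\bar c_t\big(R_{t-1}^2-\|p^{t-1}_{\Lambda\setminus A_t}\|^2\big)=\langle x_{A_t},p^{t-1}\rangle+o(R_tR_{t-1}).$$

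By induction, $p^{t-1}=\lambda^{t-1}\odot x+o(R_{t-1})$. The factor multiplying $\bar c_t$ is thus $\iota_t+\omega_t+o(R_{t-1}^2)=\Omega(R_{t-1}^2)$. The right side is $\iota_t+o(R_tR_{t-1})$. Using (18), we obtain $\bar c_t=c_t+o(R_t/R_{t-1})$.

Define $\nu^2=1-c_2\lambda^1$, which satisfies (5) by (21). For $t\ge3$, define $\nu^t=1-\bar c_t\lambda^{t-1}$. Lemma IV.1 at time $t-1$ gives $R_t=O(R_{t-1})$. So $\bar c_t=c_t+o(1)$, and (6) holds. Since $c_t\in[0,1]$, the bounds $0\le\lambda_j^{t-1}\le1-\underline\gamma/2$ imply $0\le\lambda_j^t\le\beta_t+o(1)$, and so they propagate.

The errors $e_t=\|p^t-\lambda^t\odot x\|/G_t$ do not accumulate. Indeed, (19) and (21) give $e_t\le\rho e_{t-1}+o(1)$ for $t\ge3$. Thus $e_t=o(1)$ uniformly, and (5) follows from (21) and $R_t^2=\langle x_{A_t},p^t\rangle$. This proves (iii).

### Step 5. Few false columns return

It remains to prove (10), assuming (4) for $i\le t$. Fix a large integer $m$. We treat recent and older columns separately.

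*Columns in $F_s$ with $s>t-2m$.* Put

$$d_j^i=\langle w_j,r_i\rangle=g_j^i-v_j\langle\hat r_{s-1},r_i\rangle.$$

From row $j$ of (20), subtract $v_j$ times the inner product of (14) with $\hat r_{s-1}$. By (12), (13), (16) and (18), for $i>s$,

$$d^i_j+\beta_ix_j^i=-\beta_i\bar c_id_j^{i-1}+o(\tau R_i),$$

apart from $o(k)$ indices in total. Apart from $o(k)$ further indices, (12), (15) and (16) give $|v_j|\le(1+\varepsilon_M)\tau$ and $|d_j^s|+|x_j^s|=o(\tau R_s)$.

Each remaining index is therefore dropped at iteration $s+1$. While it stays out, $x_j^i=0$, so $d_j^i=o(\tau R_i)$. By (9), $|g_j^i|\le(\rho+o(1))\tau R_i$, so it stays out at the next iteration too. These columns contribute $o(k)$ to (10).

*Columns in $F_s$ with $s\le t-2m$.* For $t-m<i\le t$, we claim

$$|\langle\hat r_{s-1},\Phi_\Lambda h^i\rangle|\le\big(O(C_0\rho_0^{m-1})+o(1)\big)R_i.\tag{22}$$

By (21), $h^i$ is supported on $A_i\cup A_{i-1}$ up to an error $o(R_i)$, and it has norm $O(R_i)$. So it suffices to bound $p^{s-1}/R_{s-1}$ on that set. For $s\ge3$, its norm there is at most $(a_i+a_{i-1})/R_{s-1}+o(1)$, and (4) applies because $a_{s-1}=O(R_{s-1})$. For $s=1$, use (4) from time $2$ and $a_2=O(R_0)$. For $s=2$, use (4), (ii) and the bound $|\theta_1|a_2=O(R_1)$, which follows from (i). This proves (22).

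Put

$$Y_i=\frac{\|(g^i+\beta_ix^i)_{O_{t-2m}}\|_{(k)}}{\delta G_i}.$$

Insert $\phi_j=v_j\hat r_{s-1}+w_j$ in (20), and use (12), (13), (19) and (22). This gives

$$Y_i\le\rho Y_{i-1}+O(C_0\rho_0^{m-1})+o(1).$$

Since $Y_{t-m}=O(1)$ by (18), a large fixed $m$ makes $Y_t$ as small as we wish. These columns then contribute at most $k/2$ to (10), which closes the induction. ∎

## Appendix B. Proof of Theorem IV.3(a)

Take $\eta^6=c_*\gamma$, where $c_*=8/C_*^3$ is small. Here $C$ denotes absolute constants independent of $c_*$. "Almost all" means all but $o(\tau^{-2})$ indices of $\Lambda$. We stop if some $a_t$ vanishes.

Set $\nu^0=1$ and $\nu^1=|\theta_1|$. Proposition IV.1 gives, for almost all $j$,

$$j\in A_{t+1}\ \Rightarrow\ \nu_j^t|x_j|\le3\tau R_t,\qquad j\notin A_{t+1}\ \Rightarrow\ \nu_j^t|x_j|\ge\tau R_t/2.\tag{23}$$

We use two further facts repeatedly. First, when $\nu^t$ is bounded below, as it is for $t\ge2$, any $o(\tau^{-2})$ indices of $A_{t+1}$ carry energy $\sum x_j^2=o(R_t^2)$. This follows from (i) and (5). Second, if $c_{t+1}$ is bounded below, then $R_t=O(R_{t+1})$ by Lemma IV.1.

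Call $t\ge1$ *regular with defect* $\kappa_t\in[0,3/4]$ if:

- (R1) $\nu_j^t\ge1-\kappa_t-o(1)$ for almost all $j$;
- (R2) almost all indices of $A_{t+1}$ lie in $A_t$;
- (R3) $1-c_{t+1}\ge\min\{1/2,\kappa_t\}$.

Property (R1) alone implies

$$a_{t+1}\le C\eta R_t,\qquad \omega_{t+1}\ge\gamma R_t^2/2,\qquad 1-c_{t+1}\ge\min\{1/2,\kappa_*\},\tag{24}$$

where $\kappa_*=\gamma/(C_2\eta^2)=\eta^4/(C_2c_*)$ and $C_2$ is absolute. The first bound comes from (23). The others use $\iota_{t+1}\le a_{t+1}^2$ and $1-\lambda_j^t\ge\gamma-o(1)$. So (R3) is automatic when $\kappa_t\le\kappa_*$. Otherwise it follows from

$$\omega_{t+1}\ge2\kappa_ta_{t+1}^2.\tag{25}$$

Let $t$ be regular, and put $\theta=1-\beta c_{t+1}$. By (6), $\nu_j^{t+1}\ge\theta-o(1)$ for every $j$. By (R1) and (R2),

$$\nu_j^{t+1}\le1-(1-\theta)(1-\kappa_t)+o(1)\qquad\text{for almost all }j\in A_{t+1}.\tag{26}$$

**Case 1: $\theta\ge1/4$.** We show that $t+1$ is regular with $\kappa_{t+1}=1-\theta$. Property (R1) holds for every index.

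By (23), almost all indices outside $A_{t+1}$ have $|x_j|\ge\tau R_t/3$. Almost all indices in $A_{t+2}$ have $|x_j|\le C\tau R_{t+1}\le C\eta\tau R_t$. For small $\eta$, this gives (R2).

If $\kappa_{t+1}>\kappa_*$, then $R_t=O(R_{t+1})$. By (26), $1-\lambda_j^{t+1}\ge\kappa_{t+1}/5$ for almost all $j\in A_{t+1}$. Hence

$$\omega_{t+2}\ge\tfrac15\kappa_{t+1}\big((1-o(1))R_{t+1}^2-a_{t+2}^2\big).$$

Together with (24), this gives (25) at time $t+1$.

**Case 2: $\theta<1/4$.** Now $c_{t+1}>3/4$, so $R_t=O(R_{t+1})$. By (R3) and (24), $\theta\ge\max\{\kappa_t,\kappa_*\}$. Then (26) gives $\nu_j^{t+1}\le2\theta+o(1)$ for almost all $j\in A_{t+1}$. Thus $R_{t+1}^2\le3\theta a_{t+1}^2$, and

$$a_{t+2}\le\frac{C\eta R_{t+1}}{\theta}\le\frac{C\eta^2R_t}{\sqrt{\kappa_*}}\le C\sqrt{c_*}\,R_t.\tag{27}$$

We show that $t+2$ is regular with $\kappa_{t+2}=2\theta c_{t+2}$. Property (R1) follows from (6).

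For (R2), almost all $j\in A_{t+3}$ have $|x_j|\le C\tau a_{t+2}$. Almost every $j\notin A_{t+2}$ satisfies one of two lower bounds. If $j\notin A_{t+1}$, then $|x_j|\ge\tau R_t/3$. If $j\in A_{t+1}$, then $|x_j|\ge\tau R_{t+1}/(5\theta)$. By (27), both bounds exceed $C\tau a_{t+2}$ when $c_*$ is small.

For (R3), suppose $\kappa_{t+2}>\kappa_*$, so that $R_{t+1}=O(R_{t+2})$. Put $Z=\|x_{A_{t+1}\cap A_{t+2}}\|^2$. We have $\iota_{t+2}\le2\theta Z+o(R_{t+1}^2)$ and $\iota_{t+2}+\omega_{t+2}\ge R_{t+1}^2/3$. By (27),

$$\kappa_*<\frac{12\theta^2Z}{R_{t+1}^2}+o(1)\le\frac{C\eta^2Z}{a_{t+2}^2}+o(1).$$

Therefore $Z\ge\eta^2a_{t+2}^2/(Cc_*)$, and so $Z\ge a_{t+3}^2/(Cc_*)$ by (24). For almost all $j\in A_{t+1}\cap A_{t+2}$, we have $\lambda_j^{t+2}\ge1/5$ and $1-\lambda_j^{t+2}\ge\kappa_{t+2}/5$. Hence

$$\omega_{t+3}\ge\tfrac1{25}\kappa_{t+2}\big((1-o(1))Z-a_{t+3}^2\big),$$

which gives (25) at time $t+2$.

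**The first regular time.** We have $a_1\le C\eta R_0$, and $\lambda^1$ equals a constant $\lambda=\beta\theta_1+o(1)$ on $A_1$. If $\theta_1\ge1/4$, the argument of Case 1 shows that time $1$ is regular, with defect $\max\{1-\theta_1,0\}$.

Otherwise time $2$ is regular, with $\kappa_2=c_2\lambda$. Property (R1) is (6). By (i), $|\theta_1|a_2\le C\eta R_1$. So (23) gives $|x_j|\ge\tau a_2/(C\eta)$ for almost all $j\notin A_2$, which proves (R2). If $\kappa_2>\kappa_*$, then $\lambda>\kappa_*$ and

$$\kappa_2\le2\lambda^2Z/R_1^2\le C\eta^2Z/a_2^2,\qquad Z=\|x_{A_1\cap A_2}\|^2.$$

The last computation of Case 2 then proves (R3).

**The exceptional sets do not accumulate.** Only Case 2 passes an exceptional set to the next regular time. In that case $a_{t+1}^2\ge\iota_{t+1}\ge\omega_{t+1}\ge\gamma R_t^2/2$. The entries of $x_{A_{t+1}}$ below $\sqrt\gamma\,\tau R_t/(2\eta)$ carry energy at most $\gamma R_t^2/4$. Those above $C\tau R_t$ carry $o(R_t^2)$. So at least $\gamma\tau^{-2}/C$ entries have magnitude between these two values.

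By (24) and (27), $R_t$ at least halves from one regular time to the next. Each entry thus lies in a bounded number of these windows. Since $K\le\eta^2\tau^{-2}$, Case 2 can occur at most $m(\gamma)$ times: running the argument up to one further occurrence gives a contradiction. All the error terms above are therefore uniform in $t$.

**Conclusion of the proof.** Regular times are at most two apart, and $R_t$ halves between them. For $s\ge2$, we have $a_s\asymp R_s$ and $a_{s+1}=O(a_s)$. The latter bound also covers the last few iterations of any range on which Proposition IV.1 is available. So (4) propagates with $\rho_0=2^{-1/2}$ and a constant $C_0(\gamma)$. Since $\|x^t-x\|=O(a_t)$, HTP succeeds. ∎

## Appendix C. Proof of Theorem IV.3(b)

Put $\alpha=\gamma^{1/3}$, and write $\approx$ for equality up to a factor $1+O(\alpha)$ with an absolute constant. The signal has four classes of entries, each of constant magnitude.

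| Class | Energy | Magnitude divided by $\tau$ |
|---|---|---|
| $H$ | $1/\alpha$ | $1/(2\alpha)$ |
| $B_1$ | $1$ | $2/\sqrt\alpha$ |
| $B_2$ | $1$ | $m\in[0.5/\sqrt\alpha,\ 0.6/\sqrt\alpha]$ |
| $I$ | $\alpha/4$ | $1/2$ |

Then $K\tau^2\le9.25\alpha+o(1)\le10\alpha$, as required.

Over a fixed number of iterations, (4) holds for some $C_0$ by (7). Any $o(\tau^{-2})$ indices carry energy $o(1)$. We may therefore follow (5) and (6) class by class and omit the $o(1)$ terms, provided all threshold comparisons are strict. A class is selected when its tabulated magnitude times its multiplier exceeds $R_t$. The multiplier is $\nu^t$ for a class in $S_t$ and $\lambda^t$ for a missing class.

One calculation is used throughout. Suppose the missing set has a part of energy $d$ and multiplier $\beta$ that is selected next, and a part of energy $e$ and multiplier $\lambda$ that stays missing. Put $\sigma=\gamma\beta d/e$. By (6), their new multipliers are, respectively,

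$$\gamma+\frac{\beta\sigma}{\lambda+\sigma}\qquad\text{and}\qquad f_\sigma(\lambda)=\beta\Big(1-\frac{\lambda^2}{\lambda+\sigma}\Big)=\beta\Big(1-\lambda+\sigma-\frac{\sigma^2}{\lambda+\sigma}\Big).\tag{28}$$

A class in $S_t$ has $\nu^{t+1}=1$.

**The first two iterations.** Since $R_0^2\approx1/\alpha$, we have $A_1=B_2\cup I$. Part (ii) of Proposition IV.1 gives $R_1=o(1)$ and $\theta_1=o(R_1)$. Hence $u^1=o(R_1)$, so $A_2=\Lambda$ and $\lambda^2=\beta$.

**Phase I.** At an even time in this phase, every class is missing. The classes $H,B_1$ have multiplier $\beta$, and $B_2,I$ have a common multiplier $\approx1$. As $R_t^2\approx1/\alpha$, exactly $H$ and $B_1$ are selected. Formula (28) applies with $\sigma\approx\alpha^2$.

At the $n$th odd time of this phase, $H$ and $B_1$ have multiplier $\approx\alpha^2$. Let $\lambda_n$ be the multiplier of $B_2\cup I$. Then $\lambda_1\approx\alpha^2$ and $R_t^2=(1+\alpha/4)\lambda_n$. As long as $\lambda_n\ge\lambda_1$, both $H$ and $B_1$ are dropped, because their products are $\approx\alpha/2$ and $\approx2\alpha^{3/2}$. The class $I$ is not selected.

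If $B_2$ is not selected either, then $c_{t+1}=1$, and

$$\lambda_{n+1}=f_\sigma\big(\beta(1-\lambda_n)\big).$$

So $\lambda_{n+1}-\lambda_n\approx\alpha^2$ while $\lambda_n=O(\alpha)$. The class $B_2$ is selected at the first $n$ with $\lambda_nm^2>1+\alpha/4$, and then $\lambda_n\le4\alpha+O(\alpha^2)$. The sequence $\lambda_n$ does not depend on $m$, so we can choose $m$ to avoid equality.

**Phase II.** At the next even time, $H$ and $B_1$ are missing with multiplier $\beta$, and $I$ is missing with multiplier in $[1-5\alpha,1]$. Again $R_t^2\approx1/\alpha$. So $H$ and $B_1$ are selected, $B_2$ is dropped, and $I$ stays missing.

Now (28) applies with $\sigma\approx4\alpha$. At the following odd time, $H$ and $B_1$ have multiplier $\approx4\alpha$. The class $B_2$ has multiplier $\beta$, and $I$ has some multiplier $\lambda_*\in[3\alpha,10\alpha]$. Thus $R_t\approx1$. The class $H$ is kept, since its product is $\approx2$. The class $B_1$ is dropped, $B_2$ is selected, and $I$ stays missing.

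**Phase III.** We claim that from now on $H$ stays selected, $I$ stays missing, and $B_1$ and $B_2$ alternate. In this pattern $R_t\approx1$, and (28) applies at every step with $\sigma=4\beta\alpha^2$.

The function $f_\sigma$ is decreasing, and $f_\sigma(\lambda_*)\ge1/2$. For small $\alpha$,

$$f_\sigma(f_\sigma(\lambda_*))\ge\beta(\gamma+\beta\lambda_*-2\sigma^2)\ge\lambda_*,$$

because $\gamma=\alpha^3$, while $\sigma^2$ and $\gamma\lambda_*$ are $O(\alpha^4)$. So $f_\sigma$ maps $[\lambda_*,f_\sigma(\lambda_*)]$ into itself, and the multiplier of $I$ stays at least $3\alpha$.

By (28), the class just selected has multiplier at most $2\alpha$. Its product is at most $4\sqrt\alpha<R_t$, so it is dropped. The missing one of $B_1,B_2$ has multiplier $\beta$ and is selected. The class $H$ has multiplier $1$ and is kept. The product for $I$ is at most $1/2$, so $I$ stays missing. This proves the claim.

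At every fixed time, one of $B_1,B_2$ is therefore missing, and $\|x^t-x\|\ge a_t\ge1-o(1)$. Since $\|x\|^2\approx1/\alpha$, the relative error is at least $\frac12\sqrt\alpha=\frac12\gamma^{1/6}$ with probability $1-o(1)$. ∎
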